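\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tX}{\widetilde{X}}

\begin{document}

\title[Recovering the phase from one or two scales]{On Recovering the Phase of the Analytic Wavelet Transform from One or Two Scales in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For stationary Gaussian noise, the magnitude of the analytic wavelet transform at one point is independent of its phase at any other point. We show that, as random fields, the two can nevertheless be completely dependent. Consider a finite-energy signal in such noise, and let $w$ be the spectral density of the transformed noise at one scale. If $w$ is regular and decays at most exponentially, then the magnitude at this single scale almost surely determines the whole phase field, up to a constant, if and only if
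$\int_1^\infty\log^2(w(\lambda)/w(\lambda+1))\,d\lambda=\infty$.
For the generalized Morse wavelets $\widehat\psi(\lambda)=\lambda^\beta e^{-\lambda^\gamma}$ and noise with a power-type spectrum, we prove that any two scales determine the phase. One scale suffices when $1/2\le\gamma\le1$, and does not suffice when $\gamma<1/2$ or $\gamma>4/3$.
\end{abstract}

\maketitle

\section{Introduction}

The analytic wavelet transform (AWT) turns a real signal into a complex function of time and scale \cite{LO}. Its magnitude is the input of ridge extraction and of the scattering transform. Its phase drives reassignment and synchrosqueezing, and indices of phase-amplitude coupling compare the two. Suppose that the recording is $Y=f+\Phi$, with $f$ deterministic and $\Phi$ a stationary Gaussian noise. The magnitude $|W_Y|$ and the phase $\Theta_Y$ are then random fields, and any inference that uses both depends on how they are related.

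Liu, Sheu and Wu \cite{LSW} computed the finite-dimensional laws of these fields. For pure noise, they proved that the magnitude at one point and the phase at another are independent. They pointed out that joint independence does not follow, and left the joint dependence open. We ask how much of the phase field is still random once the magnitude has been observed along one or two scales.

For deterministic signals, this is the wavelet phase retrieval problem. There a single scale is in general not enough, because reflecting complex zeros or inserting a Blaschke factor preserves the modulus of an analytic signal \cite{Ak,Pi}. Mallat and Waldspurger \cite{MW} proved that two scales suffice for Cauchy wavelets. Their proof uses the holomorphy of the transform in the time-scale plane, which is special to these wavelets and their Klauder variants \cite{HKPA}. For other wavelets, the uniqueness results known to us assume real or band-limited signals \cite{ABW,ABW2,LNWZ}, or use all scales of a specially constructed wavelet \cite{Fu}.

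We find that noise changes the answer. Our results concern signals of finite energy relative to the noise.

First, for regular noise spectra $w$ that decay at most exponentially after filtering, we give a necessary and sufficient condition for one scale to determine the phase (Theorem \ref{thm:one}). Cauchy wavelets in white noise satisfy it, so the second scale of \cite{MW} is then redundant. In the subexponential case of the condition, we express the instantaneous frequency by an explicit formula in the magnitude alone.

Second, we show that decay which is too fast destroys this property. For Morse wavelets with exponent $\gamma>4/3$ and power-type noise, one scale is never enough (Theorem \ref{thm:fast}).

Third, for the same noises and every Morse wavelet, any two scales determine the phase (Theorem \ref{thm:two}). The number of scales needed in the Morse family is therefore as follows.
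\begin{center}
\begin{tabular}{lcccc}
\toprule
exponent $\gamma$ & $(0,1/2)$ & $[1/2,1]$ & $(1,4/3]$ & $(4/3,\infty)$\\
scales needed & $2$ & $1$ & at most $2$ & $2$\\
\bottomrule
\end{tabular}
\end{center}

Several ingredients have precedents. Waldspurger \cite{Wa} based an algorithm on reading the squared magnitude, off the real axis, as a product of a low-frequency and a high-frequency factor. Statistics of vanishing variance were used by Ghosh and Peres \cite{GP} to prove rigidity of Gaussian zeros; see also \cite{KN}. Our negative results compare Palm measures, in the spirit of \cite{HS,BQ}, and one of them uses the second moment method for planted models. The works \cite{GP,KN,HS,BQ} concern point configurations, whereas we condition on a modulus.

Section \ref{sec:pre} fixes the model. Section \ref{sec:main} states the results, Section \ref{sec:con} lists what remains open, and the proofs are collected in Section \ref{sec:proof}.

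\section{Preliminary}\label{sec:pre}

Write $\widehat\psi(\lambda)=\int e^{-it\lambda}\psi(t)\,dt$. Let $\psi\in L^1\cap L^2$ be a nonzero wavelet with $\widehat\psi=0$ on $(-\infty,0]$. The AWT of $Y$ is
\[
W_Y(t,s)=\frac1{\sqrt s}\int_\R Y(\tau)\,\overline{\psi\Big(\frac{\tau-t}{s}\Big)}\,d\tau=|W_Y(t,s)|\,e^{i\Theta_Y(t,s)} .
\]

\begin{Assumption}\label{as:model}
We have $Y=f+\Phi$, where $\Phi$ is a real, centered, stationary Gaussian process, possibly generalized, with spectral density $p>0$. For every $s>0$, the function
\[
w_s(\lambda)=s\,|\widehat\psi(s\lambda)|^2p(\lambda)
\]
is integrable. The signal $f\in L^2(\R)$ satisfies $\int_0^\infty|\widehat f|^2/p<\infty$.
\end{Assumption}

This assumption is in force throughout. For white noise, it allows every $f\in L^2$. The spectral representation of $\Phi$ gives
\begin{equation}\label{eq:spec}
W_\Phi(t,s)=\sqrt s\int_0^\infty e^{it\lambda}\,\overline{\widehat\psi(s\lambda)}\sqrt{p(\lambda)}\,B(d\lambda),
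\end{equation}
where $B$ is a standard, circularly symmetric complex white noise. Thus $W_\Phi(\cdot,s)$ has spectral density $w_s$.

\begin{Definition}
A finite set $S$ of scales \emph{determines the phase} if every difference $\Theta_Y(t,s)-\Theta_Y(t',s')$, taken modulo $2\pi$, is almost surely equal to a measurable function of the restriction of $|W_Y|$ to $\R\times S$. Here $(t,s)$ and $(t',s')$ range over the whole time-scale plane.
\end{Definition}

Adding $f$ shifts $B$ by $\widehat f/(2\pi\sqrt p)\in L^2$. By the Cameron--Martin theorem, $W_Y$ and $W_\Phi$ have equivalent laws. Hence the property does not depend on $f$, and the same measurable functions recover the phase for every $f$.

\begin{Lemma}\label{lem:couple}
Let $s_1\in S$. Suppose that $w_{s_1}>0$ on $(0,\infty)$ and that $X=W_\Phi(\cdot,s_1)$ has continuous paths.

(a) Consider white noises $\widetilde B$, coupled arbitrarily with $B$, whose transforms \eqref{eq:spec} satisfy $|\widetilde W_\Phi|=|W_\Phi|$ on $\R\times S$. If $\tX$ is almost surely a multiple of $X$ for each such coupling, then $S$ determines the phase. The magnitudes at all other scales are then determined as well.

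(b) If $\{s_1\}$ determines the phase, then $X$ lies almost surely in a Borel set $G\subset C(\R)$ in which any two functions with the same modulus are proportional.
\end{Lemma}

See Section \ref{pf:couple} for the proof.

\section{Main results}\label{sec:main}

\subsection{A sharp criterion for one scale}

Fix $s$ and write $w=w_s$.

\begin{Assumption}\label{as:reg}
The function $w$ is positive and continuous on $(0,\infty)$, it is nonincreasing on some half-line $[\lambda_0,\infty)$, and
\[
\int_0^\infty(1+\lambda^2)w(\lambda)\,d\lambda<\infty,\qquad \int_0^1\!\!\int_0^\mu\frac{w(\lambda)}{w(\mu)}\,d\lambda\,d\mu<\infty .
\]
Moreover, there is $\kappa\in[0,\infty)$ such that $w(\lambda+x)/w(\lambda)\to e^{-\kappa x}$ as $\lambda\to\infty$, for every $x\in\R$.
\end{Assumption}

\begin{Theorem}\label{thm:one}
Under Assumptions \ref{as:model} and \ref{as:reg}, the single scale $s$ determines the phase if and only if
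\begin{equation}\label{eq:crit}
\int_1^\infty\Big(\log\frac{w(\lambda)}{w(\lambda+1)}\Big)^2d\lambda=\infty .
\end{equation}
\end{Theorem}

The mechanism resembles holography. At a high frequency $\omega$, the squared magnitude records the beat between the bulk of $W_Y(\cdot,s)$ and the noise near $\omega$. The local power of this beat depends on the instantaneous frequency of the bulk through the slope of $\log w$. The integral in \eqref{eq:crit} plays the role of the total Fisher information. When $\kappa=0$, this leads to a formula.

\begin{Proposition}\label{prop:if}
Suppose that Assumptions \ref{as:model} and \ref{as:reg} hold with $\kappa=0$, and that \eqref{eq:crit} holds. Put $I(t)=|W_Y(t,s)|^2$. There are bounded, compactly supported weights $c_n\ge0$, depending only on $w$, such that for every real $\varphi$ with $\widehat\varphi\in C_c^\infty$,
\[
\int\varphi^2I\,\partial_t\Theta_Y(t,s)\,dt
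=\lim_{n\to\infty}\int c_n(\omega)\bigg[\int\varphi^2I\,dt-\frac{|\widehat{\varphi I}(\omega)|^2}{2\pi w(\omega)}\bigg]d\omega
\]
in probability.
\end{Proposition}

Theorem \ref{thm:one} and Proposition \ref{prop:if} are proved in Section \ref{pf:one}.

\begin{Example}
Let $\Phi$ be white noise. Cauchy and Klauder wavelets have $\kappa>0$, so one scale determines the phase. For the log-Gabor wavelet $\widehat\psi(\lambda)=e^{-\log^2\lambda}$, the integral \eqref{eq:crit} converges, so one scale does not.
\end{Example}

\subsection{One scale of a Morse wavelet}

We write $u\asymp v$ if $u/v$ lies between two positive constants.

\begin{Assumption}\label{as:morse}
We have $\widehat\psi(\lambda)=\lambda^\beta e^{-\lambda^\gamma}$ for $\lambda>0$, with $\beta,\gamma>0$. The density $p$ is $C^1$ on $(0,\infty)$, and $\lambda p'(\lambda)/p(\lambda)$ is bounded. Moreover, $p\asymp\lambda^{\alpha_0}$ on $(0,1]$ and $p\asymp\lambda^{\alpha_\infty}$ on $[1,\infty)$, where $\alpha_\infty\in\R$ and $\alpha:=2\beta+\alpha_0>0$.
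\end{Assumption}

This covers white, Ornstein--Uhlenbeck and Mat\'ern noise, as well as power-law noise with $\alpha_0>-2\beta$. Since $(-\log w_s)'=2\gamma s^\gamma\lambda^{\gamma-1}+O(1/\lambda)$, Assumption \ref{as:reg} holds when $\gamma\le1$, and Theorem \ref{thm:one} gives the following.

\begin{Corollary}\label{cor:morse}
Under Assumptions \ref{as:model} and \ref{as:morse} with $\gamma\le1$, a single scale determines the phase if and only if $\gamma\ge1/2$.
\end{Corollary}

For $\gamma>1$, condition \eqref{eq:crit} still holds, but the transform is entire in $t$ and a new obstruction appears.

\begin{Theorem}\label{thm:fast}
Under Assumptions \ref{as:model} and \ref{as:morse} with $\gamma>4/3$, no single scale determines the phase.
\end{Theorem}

The proof, in Section \ref{pf:fast}, reflects infinitely many nearly real zeros whose imaginary parts sum to zero.

\subsection{Two scales of a Morse wavelet}

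\begin{Theorem}\label{thm:two}
Under Assumptions \ref{as:model} and \ref{as:morse}, for all $\beta,\gamma>0$, any two distinct scales determine the phase and the magnitudes at all other scales.
\end{Theorem}

The proof is in Section \ref{pf:two}. The two scales may be arbitrarily close or arbitrarily far apart.

\begin{Remark}
Let $f=0$. By circular symmetry, $\Theta_\Phi(0,1)$ is uniform and independent of the entire magnitude field. By Theorem \ref{thm:two}, this one angle is all the randomness left in $W_\Phi$ after the magnitudes at two scales are observed. Under Assumption \ref{as:morse}, this identifies the conditional law of the phase field given the magnitude field. The pairwise independence found in \cite{LSW} is due to that angle alone.
\end{Remark}

\begin{Remark}
If $\gamma\ge1$, then $|W_Y(\cdot,s)|^2$ is real analytic. Corollary \ref{cor:morse} and Theorem \ref{thm:two} then remain true when the magnitude is observed only on a time interval.
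\end{Remark}

\section{Conclusion}\label{sec:con}

For a finite-energy signal in stationary Gaussian noise, and regular spectra of at most exponential decay, we characterized when one scale of the magnitude determines the phase. For Morse wavelets and power-type noise, two scales always do. We have not decided whether one scale suffices when $1<\gamma\le4/3$. Our statements are almost sure statements about exact data. They do not assert uniqueness among all deterministic signals, nor stability under perturbation of the magnitudes. Signals of infinite energy and non-Gaussian noise also remain to be treated.

\section{Proofs}\label{sec:proof}

By equivalence of laws, we take $f=0$. For a single scale, we absorb the phase of $\widehat\psi$ into $B$, put $h=\sqrt w$, and write
\[
X(z)=\int_0^\infty e^{iz\lambda}h(\lambda)B(d\lambda),\qquad \sigma(y)^2=\E|X(t+iy)|^2 .
\]
The function $X$ is holomorphic in $\C_+=\{\Im z>0\}$, where it is the Poisson integral of its values on $\R$. Let $\Pi$ be its law. Let $H$ be the space of functions $\int_0^\infty e^{iz\lambda}h\,g\,d\lambda$, with norm $\|g\|_2$. For a set $\ba$ of points, $H_\ba$ is the subspace of functions vanishing on $\ba$. We denote by $\Pi_\ba$ the law of $\sum g_kF_k$, where $(F_k)$ is an orthonormal basis of $H_\ba$ and the $g_k$ are independent standard complex Gaussians. This is the law of $X$ conditioned to vanish on $\ba$. Discs are written $\D(z,r)$, area measure is $dA$, and $c,C$ are positive constants that may change from line to line.

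We use three standard facts.
\begin{itemize}
\item[(F1)] (Feldman--H\'ajek \cite{Bo}.) If $T:H_\ba\to H_\bb$ is bounded and invertible, and $T^*T-\mathrm{Id}$ is Hilbert--Schmidt, then the law of $\sum g_kTF_k$ is equivalent to $\Pi_\bb$.
\item[(F2)] (Kac--Rice \cite{AW,HKPV}.) For Borel sets $E$ of functions and $O\subset\C_+$,
\[
\E\big[1_E(X)\,\#\{z\in O:X(z)=0\}\big]=\int_O\int_E\frac{|F'(a)|^2}{\pi\sigma(\Im a)^2}\,\Pi_a(dF)\,dA(a).
\]
The intensity of the zeros at height $y$ is $(\log\sigma)''(y)/2\pi$.
\item[(F3)] (Bulinskaya \cite{AW}.) A $C^1$ random field from an open subset of $\R^2$ to $\R^4$, with locally bounded one-point densities, almost surely has no zero.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:couple}}\label{pf:couple}

(a) Take $B$ and $\widetilde B$ conditionally independent and identically distributed given the magnitudes on $\R\times S$. Then $\tX=\vartheta X$ with $|\vartheta|=1$. Since $w_{s_1}>0$, each $W_\Phi(t,s)$ is an $L^2$ limit of linear combinations of values of $X$, so $\widetilde W_\Phi(t,s)=\vartheta W_\Phi(t,s)$. Hence $W_\Phi(t,s)\overline{W_\Phi(t',s')}$ equals its conditionally independent copy. It is therefore a function of the observed magnitudes.

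(b) For rational $t$, we have $X(t)\overline{X(0)}=\Lambda_t(|X|)$ almost surely, with $\Lambda_t$ Borel. Let $G$ be the set of continuous functions that satisfy these identities and do not vanish at $0$. \qed

\subsection{Proofs of Theorem \ref{thm:one} and Proposition \ref{prop:if}}\label{pf:one}

We state the basic estimate for two filters, since Section \ref{pf:two} needs that form. Let $X_1,X_2$ be built from the same $B$ with $h_1,h_2>0$, where $h_1^2$ and $h_2^2$ satisfy Assumption \ref{as:reg}. For $\widehat\varphi\in C_c^\infty$ supported in $[-L,L]$, put
\[
J_j(\omega)=\int|X_j|^2\varphi\,e^{-i\omega t}dt,\qquad \xi_j(x)=\int\overline{X_j}\,\varphi\,e^{ixt}dt .
\]
Then $\xi_j=0$ on $(-\infty,-L)$, and $\E\int(1+x^2)|\xi_j|^2<\infty$.

\begin{Lemma}\label{lem:var}
There are $\omega_0$ and $C$ such that, for every bounded $c$ with compact support in $[\omega_0,\infty)$,
\[
\E\bigg|\int c\,\frac{J_1\overline{J_2}}{h_1h_2}\,d\omega-\int M_c\,\xi_1\overline{\xi_2}\,dx\bigg|^2\le C\|c\|_2^2,
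\]
where $M_c(x)=\int c(\omega)\,(h_1h_2)(\omega+x)/(h_1h_2)(\omega)\,d\omega$.
\end{Lemma}

\begin{proof}
Choose $\omega_0>L$ such that $h_j(\mu)\le Ch_j(\omega)$ whenever $\omega\ge\omega_0$ and $\mu\ge\omega-L$. For $\omega\ge\omega_0$,
\begin{align*}
J_j(\omega)&=\iint\widehat\varphi(\omega+\lambda-\mu)h_j(\lambda)h_j(\mu)\,\overline{B(d\lambda)}B(d\mu),\\
\xi_j(x)&=\int\widehat\varphi(\lambda-x)h_j(\lambda)\,\overline{B(d\lambda)} .
\end{align*}
Expand $J_1\overline{J_2}$ by Wick's formula, with variables $(\lambda,\mu)$ and $(\lambda',\mu')$. The only possible contractions are $\mu=\mu'$ and $\lambda=\lambda'$. The two terms containing the first one add up to
\[
\int(h_1h_2)(\mu)\,\xi_1(\mu-\omega)\overline{\xi_2(\mu-\omega)}\,d\mu,
\]
which produces $\int M_c\,\xi_1\overline{\xi_2}$. Put
\[
K(u,v)=\int|c(\omega)\widehat\varphi(\omega-u)\widehat\varphi(\omega-v)|\,d\omega .
\]
Young's inequality gives $\|K\|_2\le C\|c\|_2$. After integration against $c/(h_1h_2)$, the two other terms are Wick integrals of orders four and two. Their kernels are bounded by
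\[
Ch_1(\lambda)h_2(\lambda')K(\mu-\lambda,\mu'-\lambda')\quad\text{and}\quad C\int(h_1h_2)(\lambda)K(\mu-\lambda,\mu'-\lambda)\,d\lambda .
\]
Both have $L^2$ norm at most $C\|h_1\|_2\|h_2\|_2\|K\|_2$.
\end{proof}

Translates and dilates of $|\varphi|^2$ form an approximate identity. Hence the integrals of a stationary integrable process against the functions $|\varphi|^2$ determine that process.

\begin{Lemma}\label{lem:const}
Under Assumption \ref{as:reg}, $X$ almost surely has no real zero. Let $\tX$ have the law of $X$, with $|\tX|=|X|$ on $\R$. If $U=\tX/X$ almost surely has no zero or pole in $\C_+$, then $U$ is constant.
\end{Lemma}

\begin{proof}
The paths of $X$ are locally absolutely continuous. Near $t_0$, write $X(t)=r(t)(X(t_0)-Z(t))$, with $r\neq0$ deterministic and $Z$ independent of $X(t_0)$. The range of $Z$ has zero area, so it almost surely misses $X(t_0)$. This proves the first claim.

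By reflection, $u=\log|U|$ extends to a harmonic function on $\C$ with $u(\bar z)=-u(z)$. Since $X(z)/\sigma(\Im z)$ and $\tX(z)/\sigma(\Im z)$ are standard Gaussians, $\E|u(z)|\le C$. Thus $\int|u|(1+|z|)^{-5/2}dA<\infty$ almost surely. The mean value property gives $u(z)=O(|z|^{1/2})$, so $u$ is constant.
\end{proof}

In the rest of this subsection, $h_1=h_2=h$, $V=-\log w$, and $d(\lambda)=V(\lambda+1)-V(\lambda)$. Note that $d(\lambda)\to\kappa$.

\smallskip\noindent\emph{Case 1: $\kappa>0$.} Here \eqref{eq:crit} holds. Take $c=n^{-1}1_{[n,2n]}$. Then $\|c\|_2\to0$, and $M_c(x)\to e^{-\kappa x}$ boundedly on $[-L,\infty)$. By Lemma \ref{lem:var}, $|X|$ determines
\[
\int e^{-\kappa x}|\xi(x)|^2dx=2\pi\int|X(t+i\kappa/2)|^2\,|\varphi(t-i\kappa/2)|^2dt .
\]
The function $\varphi(\cdot-i\kappa/2)$ ranges over the same class as $\varphi$. So $|X|$ on $\R$ determines $|X|$ on $\R+i\kappa/2$.

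We finish with a two-line argument, as in \cite{MW}. For a coupling as in Lemma \ref{lem:couple}(a), $U=\tX/X$ is unimodular on both lines. Two reflections show that $U$ is meromorphic on $\C$ with period $i\kappa$. A pole of $U$ would give $X$ infinitely many zeros on a vertical line. But $(\log\sigma)'$ is increasing and negative, so by (F2) the expected number of zeros in $[-T,T]\times[1,\infty)$ is finite for each $T$. Hence $U$ has no pole and, by symmetry, no zero. Lemmas \ref{lem:const} and \ref{lem:couple}(a) now apply.

\smallskip\noindent\emph{Case 2: $\kappa=0$ and \eqref{eq:crit} holds.} Let $n$ be so large that $0\le d\le1$ on $[n-L-1,\infty)$. Choose $N$ with $\int_n^Nd^2=n^2$, and put
\[
D(\omega)=V(\omega+n)-V(\omega),\qquad Z_n=\int_n^ND^2,\qquad c_n=Z_n^{-1}(D1_{[n,N]})*1_{[0,n]} .
\]
Since $D^2\ge\sum_{j=0}^{n-1}d(\cdot+j)^2$, we have $Z_n\ge n(n^2-n)$. Thus $\|c_n\|_2^2\le n^2/Z_n\to0$. By Fubini's theorem,
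\begin{gather*}
\int c_n(\omega)\big(V(\omega+x)-V(\omega)\big)\,d\omega=\int_0^xm_n(u)\,du,\\
m_n(u)=\frac1{Z_n}\int_n^ND(\omega)D(\omega+u)\,d\omega .
\end{gather*}
For fixed $u$, the function $|D(\cdot+u)-D|$ is bounded by a sum of $2\lceil|u|\rceil$ translates of $d$, with shifts of size at most $n+|u|$. Its norm in $L^2[n,N]$ is therefore $O(n)=o(\sqrt{Z_n})$, and $m_n(u)\to1$. Since $D\le n$, the Cauchy--Schwarz inequality also gives $0\le m_n(u)\le(1+|u|)^{1/2}$ for $u\ge-L$.

Let $\Delta=V(\omega+x)-V(\omega)$, with $\omega\ge n$ and $x\ge-L$. Then $\Delta$ has the sign of $x$, and $|1-e^{-\Delta}|\le C|\Delta|$. For fixed $x$, we have $1-e^{-\Delta}=(1+o(1))\Delta$ uniformly in $\omega$. Consequently
\[
M_{c_n}(0)-M_{c_n}(x)\to x,\qquad|M_{c_n}(0)-M_{c_n}(x)|\le C(1+x^2).
\]
For real $\varphi$, Plancherel's theorem gives
\[
\int|\xi|^2dx=2\pi\int\varphi^2|X|^2dt,\qquad\int x|\xi|^2dx=2\pi\int\varphi^2\,\Im(\overline XX')\,dt .
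\]
Lemma \ref{lem:var} and dominated convergence now prove Proposition \ref{prop:if}. Thus $|X|$ determines $\Im(X'/X)$ on $\R$. As $X$ has no real zero, Lemma \ref{lem:couple}(a) applies.

\smallskip\noindent\emph{Case 3: \eqref{eq:crit} fails.} Then $\kappa=0$. Fix $a\in\C_+$, and put $y=\Im a$ and
\[
b_a(z)=\frac{z-a}{z-\bar a}=1-2y\int_0^\infty e^{i\lambda(z-\bar a)}d\lambda .
\]
On Fourier transforms, multiplication by $b_a$ is the isometry $T_0=\mathrm{Id}-K$ of $L^2(0,\infty)$, where $K(\mu,\lambda)=2ye^{-i\bar a(\mu-\lambda)}1_{\lambda<\mu}$. On $H\cong L^2(0,\infty)$, it is $T=h^{-1}T_0h$. Hence
\[
\|T-T_0\|_{HS}^2=4y^2\iint_{0<\lambda<\mu}e^{-2y(\mu-\lambda)}\Big(\frac{h(\lambda)}{h(\mu)}-1\Big)^2d\lambda\,d\mu .
\]
The part with $\lambda<\lambda_0$ is finite, by Assumption \ref{as:reg} and the bound $1/w(\mu)\le Ce^{y\mu}$ for $\mu\ge1$. For $\lambda\ge\lambda_0$, put $x=\mu-\lambda$ and $\Delta=V(\lambda+x)-V(\lambda)$. The square in the integrand is at most $\Delta^2e^\Delta$. Moreover, $\Delta\le C+yx$ and $\int_{\lambda_0}^\infty\Delta^2d\lambda\le(1+x)^2\int_{\lambda_0}^\infty d^2$. So this part is finite too.

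It follows that $T^*T-\mathrm{Id}$ is Hilbert--Schmidt, and that $T$, like $T_0$, has index $-1$. Since $T$ is injective and maps into $H_a$, its range is $H_a$. By (F1), the law of $b_aX$ is equivalent to $\Pi_a$.

Suppose that a set $G$ as in Lemma \ref{lem:couple}(b) exists. By (F2) with $E=G^c$, we have $\Pi_a(G)=1$ for almost every $a$. For such $a$, both $X$ and $b_aX$ lie in $G$ almost surely. They have the same modulus and are not proportional, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:fast}}\label{pf:fast}

For any $\gamma>1$, the function $X$ is entire. Put $q=\gamma/(\gamma-1)$. For $y\ge1$, Laplace's method gives
\begin{equation}\label{eq:lap}
\sigma(y)^2\asymp y^{-1-\alpha},\qquad\sigma(-y)^2\asymp\mu^{1-\gamma/2}w(\mu)e^{2y\mu}\quad\text{if }y=\gamma s^\gamma\mu^{\gamma-1}.
\end{equation}
Let $r=\max(q-2,0)$. The hypothesis $\gamma>4/3$ means that $r<2$. Fix $\theta\in(r/2,1)$.

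\smallskip\noindent\emph{Step 1: a norm inequality.} An entire function $F$ belongs to $H$ whenever the right side below is finite, and
\begin{equation}\label{eq:berg}
\|F\|_H^2\le C\iint|F(t+iy)|^2\,\frac{(1+|y|)^r}{\sigma(y)^2}\,dt\,dy .
\end{equation}
Indeed, $F(\cdot+iy)$ then has Fourier transform $e^{-y\lambda}\widehat F(\lambda)$. So it suffices to show that $\int e^{-2y\lambda}(1+|y|)^r\sigma(y)^{-2}dy$ is infinite for $\lambda<0$ and at least $c/w(\lambda)$ for $\lambda>0$. The first claim is clear from \eqref{eq:lap}. For small $\lambda>0$, integrate over $[1/\lambda,2/\lambda]$.

For large $\lambda$, use the heights $-y$ in \eqref{eq:lap} with $|\mu-\lambda|\le\lambda^{1-\gamma/2}$. They fill an interval of length $\asymp\lambda^{\gamma/2-1}$, on which $w(\mu)e^{2y\mu}\asymp w(\lambda)e^{2y\lambda}$. Their contribution is $\asymp\lambda^{\gamma-2+(\gamma-1)r}/w(\lambda)$, and the exponent is nonnegative.

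\smallskip\noindent\emph{Step 2: the zeros to be reflected.} Put $\delta_n=2^{-\theta n}$. For $n\ge n_0$, with $n_0$ large, choose independently $x_n$ uniform in $[2^n,\frac32\,2^n]$ and $|y_n|$ uniform in $[\delta_{n-1}-\delta_n,\delta_n]$. Give $y_{n_0}$ a fair sign, and give each later $y_n$ the sign opposite to that of $\sum_{k<n}y_k$. By induction,
\begin{equation}\label{eq:bal}
\Big|\sum_{k\le n}y_k\Big|\le\delta_n .
\end{equation}
Let $\nu$ be the law of $\ba=(a_n)$, where $a_n=x_n+iy_n$. It is invariant under conjugation. The product $U(z)=\prod_n(z-\bar a_n)/(z-a_n)$ is unimodular on $\R$, and
\begin{equation}\label{eq:U}
|U(z)-1|\le\frac{C(1+|z|)^{-\theta}}{\operatorname{dist}(z,\ba)} .
\end{equation}
To see this, let $2^m\le|z|<2^{m+1}$. For $|n-m|\ge2$, the $n$th factor has logarithm $2iy_n/(z-x_n)+O(\delta_n^3|z-x_n|^{-3})$. The terms with $n\ge m+2$ add up to $O(|z|^{-1-\theta})$. So do those with $n\le m-2$, by \eqref{eq:bal} and the expansion $1/(z-x_n)=1/z+O(2^n|z|^{-2})$. The three remaining factors equal $1+2iy_n/(z-a_n)$, and \eqref{eq:U} follows.

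An orthonormal basis $(F_k)$ of $H_\ba$ satisfies
\[
\sum_k|F_k(z)|^2\le C\sigma(\Im z)^2\min(1,\operatorname{dist}(z,\ba)^2),
\]
because the left side is at most both $\E|X(z)|^2$ and $\E|X(z)-X(a_n)|^2$. Applying \eqref{eq:berg} and \eqref{eq:U} on dyadic annuli gives
\[
\sum_k\|(U-1)F_k\|_H^2\le C\sum_{m\ge1}m\,2^{(r-2\theta)m}<\infty .
\]
The same holds for $1/U$ on $H_{\bar\ba}$. So multiplication by $U$ is an invertible map $H_\ba\to H_{\bar\ba}$ that differs from the inclusion into $H$ by a Hilbert--Schmidt operator. By (F1), it carries $\Pi_\ba$ to a measure equivalent to $\Pi_{\bar\ba}$.

\smallskip\noindent\emph{Step 3: the mixture $\int\Pi_\ba\,\nu(d\ba)$ is absolutely continuous with respect to $\Pi$.} We first keep only the indices $n\le N$. All constants will be independent of $N$.

Since $\alpha>0$, the functions $\lambda^je^{-y\lambda}w(\lambda)$, $j=0,1,2$, have bounded variation. In the strip $|\Im z|\le2$, the covariances of $X$ and $X'$ at $z$ and $z'$ are therefore $O(1/|z-z'|)$.

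Given two sequences $\ba$ and $\bb$, form blocks consisting of $X(a_n)$ alone or of the pair $(X(a_n),X(b_n))$. If $|a_n-b_n|\le1$, replace $X(b_n)$ by the divided difference of $X$ at $a_n$ and $b_n$. The covariance matrices $\Sigma_n$ of the blocks are then uniformly positive definite, and the entries linking blocks $n$ and $m$ are $O(2^{-\max(n,m)})$. For large $n_0$, the full covariance matrix $\Sigma$ is thus uniformly positive definite, and
\begin{equation}\label{eq:det}
\det\Sigma\ge\tfrac12\prod_n\det\Sigma_n .
\end{equation}
Undoing the replacement preserves \eqref{eq:det}. We also see that the correlation $\varrho(a,b)$ of $X(a)$ and $X(b)$ satisfies $1-|\varrho|^2\ge c\min(1,|a-b|^2)$. Taking $\bb=\ba$ shows that $X'(a_n)$ has variance at least $c$ under $\Pi_\ba$.

Fix $\varepsilon\in(0,1)$ and put $t_n=\varepsilon/n$. Let $E_\ba$ be the event that $|X'(a_n)|>t_n$ and $\max_{|z-a_n|\le1}|X''(z)|<1/t_n$ for all $n$. Then $\Pi_\ba(E_\ba^c)\le C\sum t_n^2\le C\varepsilon^2$. Let $\mathfrak p_\ba$ be the density of $(X(a_n))_n$ at the origin, and put
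\[
L_\tau=\int\frac{1_{E_\ba}}{\mathfrak p_\ba}\prod_n\frac{1\{|X(a_n)|\le\tau\}}{\pi\tau^2}\,\nu(d\ba).
\]

Write $\E L_\tau^2$ as an integral over $(\ba,\bb)$. Call $n$ close if $|a_n-b_n|<t_n^2$. On $E_\ba$, a close index has $|X(b_n)-X(a_n)|\ge t_n|a_n-b_n|/2$, so the integrand vanishes unless $|a_n-b_n|\le4\tau/t_n$. Keep this condition, and drop the constraint on $X(b_n)$ at close indices. Bound the joint density of the remaining Gaussian variables by its maximum, using \eqref{eq:det}. Hadamard's inequality gives $\mathfrak p_\ba\ge\prod_n(\pi\sigma(y_n)^2)^{-1}$. We obtain
\[
\E L_\tau^2\le2\iint\prod_nk_n\,\nu(d\ba)\,\nu(d\bb),
\]
where
\[
k_n=\begin{cases}C\tau^{-2}\,1\{|a_n-b_n|\le4\tau/t_n\}&\text{if $n$ is close},\\(1-|\varrho(a_n,b_n)|^2)^{-1}&\text{otherwise}.\end{cases}
\]
In the second case, $k_n\le1+Ct_n^{-4}(1+|a_n-b_n|^2)^{-1}$. Given its sign and the earlier points, $b_n$ is uniform in a rectangle of length $2^{n-1}$ and area $\asymp2^{(1-\theta)n}$. So the conditional mean of $k_n$ is at most $1+Ct_n^{-4}2^{-(1-\theta)n}$. Integrating from $n=N$ downwards gives $\E L_\tau^2\le C_\varepsilon$.

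For an open set $O$ of entire functions, Fatou's lemma and the Cauchy--Schwarz inequality now give
\[
\int\Pi_\ba(O)\,\nu(d\ba)\le C\varepsilon^2+\liminf_{\tau\to0}\E[L_\tau1_O(X)]\le C\varepsilon^2+(C_\varepsilon\Pi(O))^{1/2}.
\]
As $N\to\infty$, the conditioned measures converge weakly, so the resulting bound holds for the infinite sequences. The claim follows by outer regularity, on letting $\varepsilon\to0$.

\smallskip\noindent\emph{Step 4: conclusion.} Suppose that a set $G$ as in Lemma \ref{lem:couple}(b) exists. By Step 3 and the symmetry of $\nu$, we have $\Pi_\ba(G)=\Pi_{\bar\ba}(G)=1$ for $\nu$-almost every $\ba$. By Step 2, both $F$ and $UF$ then lie in $G$ for $\Pi_\ba$-almost every $F$. This is impossible, since $U$ is unimodular on $\R$ and not constant. \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{pf:two}

Let $s_1<s_2$ and $A_j=s_j^\gamma$. Up to constant factors, the transforms at the two scales are the processes $X_j$ with $h_j=\lambda^\beta\sqrt p\,e^{-A_j\lambda^\gamma}$. Let $\sigma_j$ be their standard deviations. Fix a coupling as in Lemma \ref{lem:couple}(a), and put $U_j=\tX_j/X_j$. We must show that $U_1$ is constant. The case $\gamma=1$ is Case 1 of Section \ref{pf:one}.

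\subsubsection{The case $\gamma<1$}
Apply Lemma \ref{lem:var} with $c=n^{-1}1_{[n,2n]}$. Now $M_c\to1$ boundedly, so the two magnitudes determine $\int\xi_1\overline{\xi_2}=2\pi\int\overline{X_1}X_2|\varphi|^2$. Hence $U_1=U_2$ on $\R$, and so in $\C_+$. A pole of this function would be a common zero of $X_1$ and $X_2$, which (F3) excludes. By symmetry it has no zero either, and Lemma \ref{lem:const} applies.

\subsubsection{The case $\gamma>1$}
Put $A=A_2-A_1$, $\rho=A_2/A_1>1$ and $q=\gamma/(\gamma-1)$. The $U_j$ are meromorphic on $\C$, and
\begin{equation}\label{eq:refl}
U_j(z)\,\overline{U_j(\bar z)}=1 .
\end{equation}
For large $y$, define $\mu$ by $y=\gamma A_1\mu^{\gamma-1}$, and put $N=\mu^\gamma\asymp y^q$. Both $X_1(t-iy)$ and $X_2(t-i\rho y)$ are governed by the noise near time $t$ and frequency $\mu$. This forces $U_1(t-iy)\approx U_2(t-i\rho y)$. Since $\rho\ne1$, the Cauchy--Riemann equations then force $U_1$ to be nearly constant. We make this quantitative and then improve the error until it vanishes.

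Fix $\chi\in C_c^\infty((\frac12,\frac32))$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac34,\frac54]$.

\begin{Lemma}\label{lem:saddle}
Let $P$ be holomorphic near $[\frac12,\frac32]$ and real on this interval, with $P''>0$ there. Suppose that $P(\nu)=P'(\nu)=0$ for some $\nu\in[\frac78,\frac98]$. Then, for $N\ge1$ and $u\in\R$,
\[
\Big|\int\chi(x)e^{-NP(x)+iNux}dx\Big|\le\frac C{\sqrt N}\,e^{-cNu^2}+\frac{Ce^{-cN}}{1+u^2},
\]
uniformly over compact families of such $P$.
\end{Lemma}

\begin{proof}
Move the segment $|x-\nu|\le\frac1{16}$ to the height $v=c_0\operatorname{sgn}(u)\min(|u|,1)$, with $c_0$ small. We have $\Re P(x+iv)\ge c(x-\nu)^2-Cv^2$. So the segment contributes $O(N^{-1/2}e^{-cN\min(u^2,1)})$, and the rest of the contour contributes $O(e^{-cN})$. For $|u|\ge1$, take the geometric mean of this bound and the bound $Cu^{-4}$ given by four integrations by parts.
\end{proof}

From now on, constants and thresholds in pathwise estimates may be random. Almost surely,
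\begin{gather}
|X_j(z)|\le C(2+|z|)^{0.01}\sigma_j(\Im z)\qquad(z\in\C),\label{eq:up}\\
\int_\C\frac{\sigma_j(\Im z)}{|X_j(z)|}\,\frac{dA(z)}{(2+|z|)^3}<\infty,\label{eq:low}
\end{gather}
and likewise for $\tX_j$. Indeed, the integral in \eqref{eq:low} has finite mean. So does the same integral with $\sigma_j/|X_j|$ replaced by $|X_j/\sigma_j|^m$, for any $m\ge1$. The function $\sigma_j$ varies by a bounded factor on $\D(z,(2+|z|)^{-q})$, so \eqref{eq:up} follows from the subharmonicity of $|X_j|^m$ with $m$ large.

\smallskip\noindent\emph{Step 1: $U_1$ is nearly constant on large discs.} Let $R$ run through large powers of $2$. By the Borel--Cantelli lemma, eventually
\[
|X_1(iR)|\ge R^{-0.01}\sigma_1(R),\qquad|X_2(i\rho R)|\ge R^{-0.01}\sigma_2(\rho R),
\]
and the same holds for $\tX_j$. By \eqref{eq:lap}, \eqref{eq:up} and Cauchy's estimate, half of these lower bounds persist within distance $\rho R^{0.97}$. Put $\Omega=\D(-iR,R^{0.97})$. By \eqref{eq:refl}, both $|U_1(t-iy)|$ and $|U_2(t-i\rho y)|$ lie in $[R^{-0.03},R^{0.03}]$ for $t-iy\in\Omega$. Markov's inequality and the Borel--Cantelli lemma also give, eventually,
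\begin{equation}\label{eq:avg}
\iint_{t-iy\in\Omega}\frac{\sigma_2(-\rho y)}{|X_2(t-i\rho y)|}\,dt\,dy\le R^2 .
\end{equation}

Let $K_y$ be the function with Fourier transform
\[
e^{(\rho-1)y\lambda-A|\lambda|^\gamma}=e^{A(\gamma-1)N}e^{-NP(\lambda/\mu)},\qquad P(x)=A(|x|^\gamma-\gamma x+\gamma-1).
\]
Then $X_2(t-i\rho y)=\int K_y(\tau)X_1(t-\tau-iy)\,d\tau$, and likewise for $\tX_j$. By \eqref{eq:lap}, $e^{A(\gamma-1)N}\asymp\sigma_2(-\rho y)/\sigma_1(-y)$. The function $(1-\chi)e^{-NP}$ and its first two derivatives have $L^1$ norm $O(e^{-cN})$. With $\ell=R^{1-q/2}$ and $y\asymp R$, Lemma \ref{lem:saddle} therefore gives
\[
|K_y(\tau)|\le C\,\frac{\sigma_2(-\rho y)}{\sigma_1(-y)}\Big(\frac{e^{-c\tau^2/\ell^2}}{\ell}+\frac{e^{-cR^q}}{1+\tau^2}\Big).
\]

For $z=t-iy\in\Omega$, put $F(t,y)=U_2(t-i\rho y)-U_1(z)$. Then
\[
F(t,y)\,X_2(t-i\rho y)=\int K_y(\tau)\big[\tX_1(z-\tau)-U_1(z)X_1(z-\tau)\big]d\tau .
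\]
Let $r=R^{0.9}$ and suppose that $\D(z,r)\subset\Omega$. For $|\tau|<r$, the bracket equals $(U_1(z-\tau)-U_1(z))X_1(z-\tau)$. For $|\tau|\ge r$, we use $r^2/\ell^2\ge R^{0.8}$. Together with \eqref{eq:up}, this yields
\begin{equation}\label{eq:F}
|F(t,y)|\le\frac{\sigma_2(-\rho y)}{|X_2(t-i\rho y)|}\Big(CR^{0.01}\ell\sup_{\D(z,r)}|U_1'|+e^{-\sqrt R}\Big).
\end{equation}

On the other hand, $(\partial_y+i\rho\,\partial_t)F=-i(\rho-1)U_1'(z)$. Integrate this identity against a radial bump of mass one supported in $\D(z_0,r)$, where $\D(z_0,2r)\subset\Omega$. The mean value property, an integration by parts, \eqref{eq:avg} and \eqref{eq:F} give
\[
|U_1'(z_0)|\le\frac C{r^3}\iint_{\D(z_0,r)}|F|\le CR^{0.31-q/2}\sup_{\D(z_0,2r)}|U_1'|+e^{-\sqrt R}.
\]
Since $q>1$, the coefficient is eventually less than $1/2$. By Cauchy's estimate, $|U_1'|\le1$ on $\D(-iR,\frac34R^{0.97})$. Iterating $\lfloor R^{0.07}/8\rfloor$ times and using \eqref{eq:refl}, we obtain
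\begin{equation}\label{eq:disc}
|U_1-U_1(iR)|\le e^{-cR^{0.07}}\quad\text{on }\D(iR,\tfrac12R^{0.97}).
\end{equation}

\smallskip\noindent\emph{Step 2: smallness in a cone.} Let $\Gamma=\{|\Re z|\le\cot(\frac\pi{4\gamma})\,\Im z\}$. Fix a large constant $C_0$. By \eqref{eq:lap} and \eqref{eq:up}, the function $\tX_1-U_1(iR)X_1$ is eventually bounded by $1$ on $\{\Im z>R/4,\ |z|<C_0R\}$. In this domain, the disc in \eqref{eq:disc} has harmonic measure at least $c/\log R$ from every point of $\Gamma$ with $R\le\Im z\le2R$. By the two-constants theorem, the function is bounded by $e^{-R^{0.06}}$ at these points.

Evaluating at $2iR$ gives $|U_1(2iR)-U_1(iR)|\le R^Ce^{-R^{0.06}}$. So $U_1(iR)$ converges at this rate to a limit $\vartheta$. The limit is nonzero, because $|U_1(iR)|\ge R^{-0.03}$. Put $D_j=\tX_j-\vartheta X_j$. Then
\begin{equation}\label{eq:seed}
|D_1(z)|\le\exp\big(-(\Im z)^{1/20}\big)\qquad(z\in\Gamma,\ \Im z\text{ large}).
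\end{equation}

\smallskip\noindent\emph{Step 3: from $D_1$ to $D_2$.} Let $K(\tau)=\frac1{2\pi}\int_0^\infty e^{i\tau\lambda-A\lambda^\gamma}d\lambda$. Rotating the path by $\pm\frac\pi{3\gamma}$ shows that $|K(\tau)|\le C/(1+|\tau|)$ in the two sectors of angle $\frac\pi{4\gamma}$ just below the real axis. For $z\in\Gamma$, let $\Gamma_z\subset\Gamma$ be the boundary of $z+\Gamma$, oriented from left to right. Fourier inversion and Jordan's lemma give
\[
\int_{\Gamma_z}K(z-\zeta)e^{i\lambda\zeta}d\zeta=e^{i\lambda z-A\lambda^\gamma}\qquad(\lambda>0).
\]
By \eqref{eq:lap}, $\int_{\Gamma_z}|K(z-\zeta)|\,\sigma_1(\Im\zeta)\,|d\zeta|<\infty$. Hence $X_2(z)=\int_{\Gamma_z}K(z-\zeta)X_1(\zeta)\,d\zeta$, and likewise for $\tX_j$. In particular,
\begin{equation}\label{eq:12}
|D_2(z)|\le C\int_{\Gamma_z}|D_1(\zeta)|\,|d\zeta|\qquad(z\in\Gamma).
\end{equation}

\smallskip\noindent\emph{Step 4: from $D_2$ back to $D_1$, with a gain in height.} Fix a small $\varepsilon>0$. For $z=t-iy$, let $Q_z$ be the square with center $t-i\rho y$ and side $2\varepsilon y$. We claim that, for large $y$,
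\begin{equation}\label{eq:dec}
X_1(z)=\int_{Q_z}k(z,\zeta)X_2(\zeta)\,dA(\zeta)+\mathcal R(z),\qquad|k(z,\zeta)|\le y^C\frac{\sigma_1(-y)}{\sigma_2(\Im\zeta)} .
\end{equation}
Here $k$ is deterministic, and $\mathcal R(z)$ is a centered Gaussian variable with standard deviation at most $e^{-cN}\sigma_1(-y)$.

To prove this, take $\varepsilon'$ small and $\Lambda$ large. For $|\nu-1|\le\varepsilon'$, put
\[
m_\nu(\lambda)=\chi(\lambda/\mu)\sqrt{\Lambda N/\pi}\;e^{-\Lambda N(\lambda/\mu-\nu)^2},\qquad y_\nu=y+(\rho-1)y\,\nu^{\gamma-1}.
\]
The function $1-\int m_\nu\,d\nu$ takes values in $[0,1]$, and it is $O(e^{-cN})$ for $|\lambda/\mu-1|\le\varepsilon'/2$. The other frequencies carry a fraction $O(e^{-cN})$ of the variance of $X_1(z)$. Up to an admissible remainder, $X_1(z)$ is thus the integral over $\nu$ of $X_1(\cdot-iy)$ filtered by $m_\nu$.

This filtered process equals $X_2(\cdot-iy_\nu)$ filtered by
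\[
m_\nu(\lambda)\,e^{A\lambda^\gamma-(y_\nu-y)\lambda}=\sqrt{\Lambda N/\pi}\;e^{-A(\gamma-1)\nu^\gamma N}\chi(\lambda/\mu)\,e^{-NP_\nu(\lambda/\mu)},
\]
where
\[
P_\nu(x)=\Lambda(x-\nu)^2-A\big(x^\gamma-\nu^\gamma-\gamma\nu^{\gamma-1}(x-\nu)\big).
\]
For large $\Lambda$, Lemma \ref{lem:saddle} applies to $P_\nu$. Since $(y_\nu-y)\lambda-A\lambda^\gamma\le A(\gamma-1)\nu^\gamma N$ for all $\lambda>0$, we also have
\[
e^{-A(\gamma-1)\nu^\gamma N}\sigma_2(-y_\nu)\le\sigma_1(-y).
\]
So the kernel of the filter obeys the bound in \eqref{eq:dec}, and its part with $|\tau|>\varepsilon y$ gives an admissible remainder. The change of variables $\zeta=t-\tau-iy_\nu$ proves \eqref{eq:dec}.

The same formula holds for $\tX_j$, with a remainder $\widetilde{\mathcal R}$. Hence it holds for $D_j^-=\tX_j-X_j/\bar\vartheta$. By \eqref{eq:refl},
\begin{equation}\label{eq:mirror}
\frac{|D_j(\bar z)|}{|\tX_j(\bar z)|}=|\vartheta|\,\frac{|D_j^-(z)|}{|X_j(z)|}.
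\end{equation}
The reciprocal of a standard complex Gaussian lies in $L^{3/2}$. By H\"older's inequality, for small $c$, the function $e^{cy^q}(|\mathcal R|+|\widetilde{\mathcal R}|)/|X_1|$ is almost surely integrable over the points with large $y$ in the unit neighborhood of the reflection of $\Gamma$.

Now let $z_0\in\Gamma$ have large height $y$. Bound $|D_1(z_0)|$ by the mean of $|D_1|$ over $\D(z_0,1)$. Apply \eqref{eq:mirror} with $j=1$, then \eqref{eq:dec}, and then \eqref{eq:mirror} with $j=2$. The numerators $\tX_1$ and $X_2$ are controlled by \eqref{eq:up}. The integrals of $1/|X_1|$ and $1/|\tX_2|$ are controlled by \eqref{eq:low} and \eqref{eq:lap}. With $\rho'=(1+\rho)/2$ and $\varepsilon$ small, we get
\begin{equation}\label{eq:21}
|D_1(z_0)|\le y^C\sup\{|D_2(\zeta)|:\zeta\in\Gamma,\ \rho'y\le\Im\zeta\le2\rho y\}+e^{-cy^q}.
\end{equation}

\smallskip\noindent\emph{Step 5: iteration.} Fix $q'\in(1,q)$. For $k\ge1$, put $\Psi_k(y)=\min(ky^{1/20},y^{q'})$. Suppose that
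\begin{equation}\label{eq:ind}
|D_1(z)|\le e^{-\Psi_k(\Im z)}\qquad(z\in\Gamma,\ \Im z\ge y_0).
\end{equation}
By \eqref{eq:seed}, this holds for $k=1$ and large $y_0$. Since $\Psi_k(u)-\Psi_k(y)\ge u^{1/20}-y^{1/20}$ for $u\ge y\ge1$, \eqref{eq:12} gives $|D_2|\le Cye^{-\Psi_k(y)}$ at height $y\ge y_0$ in $\Gamma$. By \eqref{eq:21},
\[
|D_1(z)|\le y^Ce^{-\Psi_k(\rho'y)}+e^{-cy^q}\qquad(z\in\Gamma,\ y=\Im z\ge y_0).
\]
Put $\eta=(\rho')^{1/40}>1$. Then $\Psi_k(\rho'y)\ge\eta\,\Psi_{\eta k}(y)\ge\Psi_{\eta k}(y)+(\eta-1)y^{1/20}$. So \eqref{eq:ind} holds with $\eta k$ in place of $k$, provided that $y_0$ exceeds a threshold independent of $k$.

Letting $k\to\infty$ gives $|D_1(iy)|\le e^{-y^{q'}}$ for $y\ge y_0$. By \eqref{eq:up}, $D_1(z)/z$ is bounded on $\{\Im z\ge1\}$. A bounded holomorphic function on this half-plane that decays faster than every exponential along the imaginary axis vanishes identically. Hence $\tX_1=\vartheta X_1$, and Lemma \ref{lem:couple}(a) completes the proof. \qed

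\end{document}
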